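# Combs and Spiders: Where Quantifying over Answer Sets Becomes PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASP(Q) extends Answer Set Programming with quantifiers over answer sets, and its coherence problem is PSPACE-complete for propositional programs. We determine how far this result can be strengthened by restricting the primal graph. We consider propositional programs with choice rules and any number of quantifiers, and any class of graphs closed under topological minors. Coherence is PSPACE-complete if the class contains all combs or all spiders (stars with each edge subdivided once), and is decidable in polynomial time otherwise. In particular, ASP(Q) is PSPACE-complete on trees, where quantified Boolean formulas in conjunctive normal form take linear time. Hardness on trees also holds for normal programs without choice rules. Finally, programs with choice rules and a vertex cover of size $k$ can be decided in polynomial time with exponent $O(2^k)$. This exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

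**Keywords:** ASP, Quantified Logics, Structural Restrictions, Dichotomy

## 1 Introduction

Answer Set Programming (ASP) represents the solutions of a problem as the stable models, or answer sets, of a logic program. Amendola, Ricca and Truszczynski (2019) extended it to the language ASP(Q), whose quantifiers range over the answer sets of programs. They proved that coherence of propositional ASP(Q) programs is PSPACE-complete, and that normal programs with $n$ quantifiers match the $n$-th level of the Polynomial Hierarchy. In these respects ASP(Q) behaves like Quantified Boolean Formulas (QBFs). They also argued that quantifying over answer sets is a real departure from quantifying over assignments.

Our goal is to find out how simple a program can be while remaining PSPACE-hard. We measure simplicity by the *primal graph*, which joins two atoms when they occur in a common rule. Hardness for some constant pathwidth is inherited from QBF (Atserias and Oliva 2014). That route cannot reach trees, because a CNF whose primal graph is a tree is a 2-CNF, and quantified 2-CNF takes linear time (Aspvall et al. 1979).

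In the paper we give the exact boundary for every class of graphs closed under topological minors, and hence for every minor-closed class. For propositional programs with choice rules and an unbounded prefix, two families of trees, combs and spiders, account for all hardness. A class containing either family gives a PSPACE-complete problem. Every other class admits a polynomial algorithm, even with disjunction and positive recursion.

We also bound how good that algorithm can be. For vertex cover number $k$, its exponent is $O(2^k)$, and under the Exponential Time Hypothesis (ETH) no exponent $o(2^k)$ is possible. For QBF in CNF, the exponent does not depend on $k$ (Lampis and Mitsou 2017).

In the last part of the paper we compare these results with earlier work. In short, the difference between the two kinds of quantifiers becomes a difference in complexity once the primal graph is restricted.

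## 2 Formal Framework

We recall ASP and ASP(Q), restate coherence as a game, and define the graphs we need. All programs are propositional.

### 2.1 Answer Set Programming

A rule $r$ is a *disjunctive rule* $H\leftarrow B^+,\ \mathit{not}\ B^-$ or a *choice rule* $\{H\}\leftarrow B^+,\ \mathit{not}\ B^-$. Here $H,B^+,B^-$ are sets of atoms whose union $At(r)$ is nonempty. A disjunctive rule is *normal* if $|H|\le1$, and a *constraint* if $H=\emptyset$. A program is a finite set of rules.

Let $I$ be a set of atoms. The reduct $r^I$ is empty if $B^-\cap I\neq\emptyset$. Otherwise it is $H\leftarrow B^+$ for a disjunctive rule, and consists of the rules $a\leftarrow B^+$, $a\in H\cap I$, for a choice rule.

For $J\subseteq I$, the pair $(J,I)$ *satisfies* $r$ if $J$ is a model of $r^I$, and *violates* $r$ otherwise. This depends only on the atoms of $r$. The set $I$ satisfies $r$ if $(I,I)$ does. It is an *answer set* of $P$ if it satisfies all rules of $P$ and no pair $(J,I)$ with $J\subsetneq I$ does.

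### 2.2 Answer Set Programming with Quantifiers

An ASP(Q) program has the form
$$\Pi=\Box_1P_1\cdots\Box_nP_n:C,$$
where $\Box_i\in\{\exists^{st},\forall^{st}\}$, the $P_i$ are programs, and $C$ is a stratified normal program. We write $\|\Pi\|$ for its size, and put $P_{n+1}=C$ and $\Box_{n+1}=\exists^{st}$.

The quantifier $\Box_i$ ranges over the answer sets $I_i$ of a program $P_i'$. Here $P_1'=P_1$, and $P'_{i+1}$ is $P_{i+1}$ together with the facts $a$, for $a\in I_i$, and the constraints $\leftarrow a$, for $a\in At(P'_i)\setminus I_i$. The program $\Pi$ is *coherent* if the statement $\Box_1I_1\cdots\Box_{n+1}I_{n+1}\ \mathit{true}$ holds. COHERENCE is the problem of deciding this.

The *index* of an occurrence of a rule in $P_i$ is $i$. Occurrences in different programs count as different rules. The *level* of an atom is the least index of a rule containing it.

Coherence is a game between players $\exists$ and $\forall$, where round $i$ belongs to the player named by $\Box_i$. Let $I$ be the set of atoms chosen before round $i$. The owner of the round adds a set $M$ of atoms of level $i$. The move is *legal* if

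1. $I\cup M$ satisfies all rules of index $i$, and
2. there is no $N\subsetneq M$ such that $(I\cup N,I\cup M)$ satisfies all of them.

These conditions say precisely that $I\cup M$ is an answer set of $P_i'$. A player without a legal move loses. We add a last round $\omega=n+2$, owned by $\forall$, in which no move is ever legal. Then $\Pi$ is coherent if and only if $\exists$ has a winning strategy.

**Example 1.** The program
$$\exists^{st}\{\{a\}\}\ \ \forall^{st}\{\{b\}\}\ \ \forall^{st}\{\leftarrow a,b\}\ \ \exists^{st}\{\leftarrow b\}:\emptyset$$
is coherent. Player $\exists$ chooses $a$. Then $\forall$ is stuck in round 3 if he chooses $b$, and in round $\omega$ if he does not. Exchanging the last two quantified programs makes the program incoherent. Thus it matters which constraint is violated *first*.

### 2.3 Primal Graphs

The primal graph of $\Pi$ has the atoms of $\Pi$ as vertices. Two distinct atoms are adjacent if they occur in a common rule. We use two families of trees.

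- The *comb* $B_t$ is a path on $t$ vertices with one new leaf attached to each of them.
- The *spider* $W_t$ consists of $t$ paths of length two that share one end and are otherwise disjoint.

A graph is a *topological minor* of $G$ if some subdivision of it is a subgraph of $G$. For minors, treewidth, nice tree decompositions and ETH, see Diestel (2017) and Cygan et al. (2015).

## 3 Complexity issues

Our main results are the following. In both, programs may contain disjunctive and choice rules, and the number of quantifiers is unbounded.

**Theorem 1.** *Let $\mathcal G$ be a class of graphs closed under topological minors. For programs with primal graph in $\mathcal G$, COHERENCE is*

*(i) PSPACE-complete if $\mathcal G$ contains all combs or all spiders;*

*(ii) decidable in polynomial time otherwise.*

**Theorem 2.** *Let $k$ be the vertex cover number of the primal graph.*

*(i) COHERENCE is decidable in time $f(k)\,\|\Pi\|^{O(2^k)}$ for a computable $f$.*

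*(ii) It is W[2]-hard with parameter $k$. Under ETH, it is not decidable in time $f(k)\,\|\Pi\|^{o(2^k)}$ for any computable $f$.*

For instance, Theorem 1(ii) applies to disjoint unions of paths, cycles and stars, and to the subdivisions of any fixed graph. It also applies to graphs in which each component has a vertex cover of bounded size.

Membership in PSPACE follows by depth-first evaluation of the game, as in Amendola et al. (2019). This section proves the other upper bounds, and Section 4 proves the lower bounds.

### 3.1 Independent Parts

Knowing who wins each of two independent parts of a program does not tell us who wins their union. We also need to know when.

The *outcome* of a play is the round in which it stops. Define a linear order $\prec$ on rounds by listing those of $\exists$ in increasing order, followed by those of $\forall$ in decreasing order. Let $\exists$ maximize the outcome in this order and $\forall$ minimize it, so that both prefer to win early and to lose late. Backward induction gives each position a *value*. The program is coherent exactly when the initial value is a round of $\forall$.

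Below, $\min$ always means the numerical minimum. For each round $j$, the rounds $\ge j$ form a $\prec$-interval containing $j$. The map $i\mapsto\min(i,j)$ collapses this interval to $j$ and fixes all other rounds. Hence $\min$ is $\prec$-monotone in each argument.

**Lemma 1.** *At some position, let the remaining atoms and rules be divided into groups so that no rule contains a remaining atom of another group. Then the value is the minimum of the values of the games played in the individual groups.*

*Proof.* A move is legal if and only if its restriction to every group is legal. This is immediate for condition 1. Given condition 1, a set $N\subsetneq M$ refuting condition 2 restricts to such a set in some group. Conversely, such a set in one group extends to the whole game by copying $M$ in the other groups.

We now use backward induction on the current round $i$. If some group has no legal move, both sides equal $i$. Otherwise, by the induction hypothesis, the owner optimizes $\min(v_1(M_1),\dots,v_d(M_d))$, where $v_j(M_j)$ is the value of group $j$ after the move $M_j$. The moves $M_j$ are chosen independently. By monotonicity, it is optimal to optimize each $v_j$ separately. ∎

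### 3.2 Narrow Graphs

Call a graph *$k$-narrow* if its treewidth is at most $k$ and, for every connected set $S$ of vertices, the edges leaving $S$ can be covered by at most $k$ vertices. A graph with a vertex cover of size $k$ is $k$-narrow.

**Lemma 2.** *Let $t\ge3$. If neither $B_t$ nor $W_t$ is a topological minor of $G$, then $G$ is $2t^t$-narrow.*

*Proof.* A minor of maximum degree at most three is also a topological minor, so $B_t$ is not a minor of $G$. A graph that excludes a forest on $p$ vertices as a minor has pathwidth at most $p-2$ (Bienstock et al. 1991). Thus $G$ has treewidth at most $2t-2$.

Let $S$ be connected, and suppose that the edges leaving $S$ include a matching of size greater than $t^t$. Let $T$ be a minimal subtree of $G[S]$ containing the ends of the matching that lie in $S$. Let $T^+$ be the tree obtained by adding the matching edges to $T$.

Every leaf of $T$ is matched, so every vertex of $T$ has degree at least two in $T^+$. A vertex with $t$ neighbors in $T$ would therefore be the center of a copy of $W_t$. Consequently, $T^+$ has maximum degree at most $t$.

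Root $T^+$ at a vertex of $T$. As there are more than $t^t$ leaves, some path from the root to a leaf has at least $t$ vertices with two or more children. This path, with an extra child at $t$ of these vertices, contains a subdivision of $B_t$, a contradiction.

Hence a maximal matching among the edges leaving $S$ has at most $t^t$ edges. Its ends form the required cover. ∎

### 3.3 Regions and Profiles

Let the primal graph $G$ of $\Pi$ be $k$-narrow. A *region* is a component of the subgraph induced by the atoms of level at least $i$, for some $i$. A region is determined by any one of its atoms of least level, so there are at most $\|\Pi\|$ regions.

For a region $S$, let $R(S)$ be the set of rules with an atom in $S$, and let $\partial S$ be the set of neighbors of $S$ outside $S$. Every level in $\partial S$ is smaller than every level in $S$. For $\alpha\subseteq\partial S$, let $val(S,\alpha)$ be the value of the game with atoms $S$ and rules $R(S)$, started with $I=\alpha$.

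There may be exponentially many sets $\alpha$. We show that, for fixed $k$, they fall into polynomially many classes of equal value.

Fix a set $K_S$ of at most $k$ vertices covering the edges that leave $S$, and put $Z_S=K_S\cap S$. A rule of $R(S)$ is *far* if it contains an atom outside $S\cup K_S$. That atom is adjacent to all other atoms of the rule. Hence a far rule meets $S$ only inside $Z_S$.

The *profile* of $\alpha$ on a set $R\subseteq R(S)$ has three components:

- The set $\alpha\cap K_S\cap At(R)$.
- A table $T$ indexed by the sets $\tau\subseteq Z_S$. The entry $T(\tau)$ is the least index of a far rule of $R$ violated by $\alpha\cup\tau$, or $\omega$ if there is none.
- The set $E$ of triples $(j,\sigma,\tau)$ such that $j$ is the level of an atom of $Z_S$, $\sigma\subseteq\tau\subseteq Z_S$, and $(\alpha\cup\sigma,\alpha\cup\tau)$ violates a far rule of $R$ of index $j$.

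The profile depends only on $\alpha\cap At(R)$. The profile on $R\cup R'$ is obtained from those on $R$ and $R'$ by union, pointwise minimum and union, respectively. The number of profiles is at most
$$2^{k+k3^k}\,\omega^{2^{|Z_S|}}.\tag{1}$$

**Lemma 3.** *The profile of $\alpha$ on $R(S)$ determines $val(S,\alpha)$.*

*Proof.* We show by induction on the round that the profile determines which sequences of moves are legal. Suppose that legal moves before round $j<\omega$ have selected $I\subseteq S$. Let $N\subseteq M$ be sets of atoms of $S$ of level $j$. It suffices to determine whether $(\alpha\cup I\cup N,\ \alpha\cup I\cup M)$ satisfies all rules of index $j$ in $R(S)$.

Rules that are not far depend on $\alpha$ only through the first component. For the far rules, there are two cases.

If $j$ is the level of an atom of $Z_S$, the answer is recorded in $E$.

Otherwise, the far rules contain no atom of $M$. The pair then satisfies those of index $j$ exactly when $\alpha\cup\tau$ does, where $\tau=I\cap Z_S$. Since the earlier moves were legal, $\alpha\cup\tau$ satisfies all far rules of smaller index. So it satisfies those of index $j$ exactly when $T(\tau)\ne j$. ∎

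### 3.4 The Algorithm

**Theorem 3.** *On $k$-narrow primal graphs, COHERENCE is decidable in time $f(k)\,\|\Pi\|^{O(k2^k)}$ for a computable $f$. If there is a vertex cover of size $k$, the exponent is $O(2^k)$.*

*Proof.* The covers $K_S$ can be found by the usual branching on uncovered edges. When $G$ has a vertex cover $K$ of size $k$, we take $K_S=K$ for all $S$.

By Lemma 1, the value of $\Pi$ is the minimum of $val(S,\emptyset)$ over the components $S$ of $G$. We compute $val(S,\alpha)$ recursively. We store each result under $S$ and the profile of $\alpha$, and never recompute it. This is correct by Lemma 3.

*(Recurrence)* Let $i$ be the least level in $S$, and let $X$ be the set of atoms of level $i$ in $S$. The components of $G[S\setminus X]$ are regions, which we call the *children* of $S$. Each child $S'$ has $\partial S'\subseteq X\cup\partial S$. Every rule of $R(S)$ has index at least $i$ and meets at most one child. Rules of index $i$ meet none.

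If there is no legal move in round $i$, then $val(S,\alpha)=i$. Otherwise, by Lemma 1, the value after a legal move $M\subseteq X$ is the minimum $u(M)$ of

- the number $\omega$,
- the indices of the rules of $R(S)$ that meet no child and are violated by $\alpha\cup M$, and
- the values $val(S',(\alpha\cup M)\cap\partial S')$ of the children $S'$.

It suffices to compute the set of values $u(M)$ over legal moves $M$, and to select the best one for the owner of round $i$.

*(Records)* Contract each child in $G[S]$ to a vertex. The resulting graph is a minor of $G$, so we can compute a nice tree decomposition of it of width at most $k$, with empty root and leaf bags (Bodlaender 1996). For each $r\in R(S)$, the image of $At(r)\cap S$ is a clique and so lies in a bag. We insert a copy of that bag as a node that *introduces* $r$.

For a node $\nu$, let $X_\nu$ be the set of atoms of $X$ in the bags of its subtree, and let $R_\nu$ be the set of rules introduced there. Consider a set $M\subseteq X_\nu$ such that $\alpha\cup M$ satisfies the rules of index $i$ in $R_\nu$. Its *record* consists of the following items.

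(a) The restriction of $M$ to the bag.

(b) A set of pairs. Each $N\subseteq M$ such that $(\alpha\cup N,\alpha\cup M)$ satisfies the rules of index $i$ in $R_\nu$ contributes its restriction to the bag, paired with a bit saying whether $N\ne M$.

(c) For each child $S'$ in the bag, the profile of $(\alpha\cup M)\cap\partial S'$ on $R_\nu\cap R(S')$.

(d) The minimum that defines $u(M)$, restricted to the rules in $R_\nu$ and the children already forgotten in the subtree.

We compute all records from the leaves up, keeping one witness $M$ for each.

- At a leaf, the only record is that of $M=\emptyset$.
- When an atom is introduced, we try both of its values in $M$, and extend the pairs in (b) in all ways that respect $N\subseteq M$. When it is forgotten, we project it out of (a) and (b).
- When a child is introduced, it receives the profile on the empty set of rules.
- When a rule is introduced, we test it using $\alpha$ and the restrictions to the bag. A rule of index $i$ deletes the records, and the pairs in (b), that violate it. A rule meeting a child updates (c). Any other rule updates (d) if it is violated.
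- When a child $S'$ is forgotten, all rules of $R(S')$ have been introduced, so its profile is complete. We look up its value, or compute it recursively for $(\alpha\cup M)\cap\partial S'$ using the witness $M$. We then update (d) and drop the profile.
- At a join, we combine records that agree on (a). Pairs in (b) with equal restrictions are combined by taking the disjunction of their bits. Profiles are merged as described before (1), and (d) is the minimum of the two entries.

In each case, the new record of a set is determined by its restriction to the bag and the records of its restrictions at the preceding nodes. So we obtain exactly the records that occur. At the root, $M$ is legal exactly when no pair in (b) has its bit set, and (d) equals $u(M)$.

*(Running time)* By (1), a node has at most $g(k)\,\omega^{1+e}$ records, where $g$ is computable and $e$ is the sum of $2^{|Z_{S'}|}$ over the children $S'$ in its bag. We always have $e\le(k+1)2^k$. In the vertex cover case, the sets $Z_{S'}$ are disjoint subsets of $K$. Then $\sum(2^{|Z_{S'}|}-1)\le2^k-1$, and so $e\le2^k+k$.

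The work in one call is bounded by a fixed polynomial in $\|\Pi\|$ and this bound on the records, times a function of $k$. By (1), there are at most $g(k)\,\|\Pi\|\,\omega^{2^k}$ calls. Since $\omega\le\|\Pi\|+2$, both bounds follow. ∎

Theorem 3 gives Theorem 2(i). For Theorem 1(ii), suppose that $\mathcal G$ misses a comb and a spider. By closure, there is $t\ge3$ such that no graph in $\mathcal G$ has $B_t$ or $W_t$ as a topological minor. Lemma 2 and Theorem 3 then apply.

## 4 Modeling on Restricted Graphs

We now prove the lower bounds. All our encodings use *decision lists* (Rivest 1987). A list is a sequence of entries $\gamma\Rightarrow b$, where $\gamma$ is a conjunction of literals and $b\in\{0,1\}$. An entry *applies* if $\gamma$ is true. The value of the list is the bit of the first entry that applies, or $1$ if none does.

A QBF $Q_1v_1\cdots Q_mv_m\,\Lambda$ whose matrix $\Lambda$ is a list translates into ASP(Q) as follows. We write $Q_i^{st}\{\{v_i\}\}$ for each variable in order. For each entry in order, we then append
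$$\forall^{st}\{\leftarrow\gamma\}\ \text{ for }\gamma\Rightarrow1,\qquad\qquad\exists^{st}\{\leftarrow\gamma\}\ \text{ for }\gamma\Rightarrow0,$$
reading $\neg$ as $\mathit{not}$. We take $C=\emptyset$.

A play stops at the first entry that applies, or in round $\omega$. So the program is coherent exactly when the QBF is true. Two atoms are adjacent exactly when they share an entry. It is therefore enough to construct lists.

### 4.1 A Normal Form for QBF

On a tree, we cannot connect each variable to all clauses in which it occurs. We will give every occurrence its own variable, and keep the copies consistent by entries that create no edges.

Call a list *simple* if each entry tests a single literal. For a list $F$ and a formula $\theta$, let $F[\theta]$ be the function that returns the bit of the first entry of $F$ that applies, and returns $\theta$ if none does.

**Lemma 4.** *It is PSPACE-hard to evaluate QBFs with matrix $F[\varphi]\wedge L$, where*

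- *$F$ and $L$ are simple lists;*
- *$\varphi=D_1\wedge\dots\wedge D_s$, with $s\ge1$, is a conjunction of nonempty clauses of positive literals;*
- *each variable occurs exactly once in $F$ and $\varphi$ taken together.*

*Proof.* We reduce from evaluating a QBF in prenex CNF (Stockmeyer and Meyer 1973). We may assume that it has at least one clause and no empty clause.

For each variable $x$, add an innermost existential variable $\bar x$, replace all occurrences of $\neg x$ by $\bar x$, and add the clause $\neg x\vee\neg\bar x$. This preserves truth. In the resulting formula $\Psi$, with prefix $Q_1x_1\cdots Q_mx_m$, each variable has exactly one negative occurrence.

Replace the literal $\neg x_i$ by a fresh variable $u_i$. Replace the positive occurrences of $x_i$ by distinct fresh variables, forming a possibly empty set $Y_i$. This gives $\varphi$. Making $x_i$ true corresponds to setting $u_i$ to 0 and all of $Y_i$ to 1. Making it false corresponds to the opposite setting.

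*(Construction)* Let $F_0$ and $L_0$ be empty lists. If $Q_i=\forall$, replace $Q_ix_i$ by the block $\mathcal Q_i=\forall u_i\,\exists Y_i$, and put
$$F_i[\theta]=F_{i-1}[\theta],\qquad L_i=\neg u_i\vee\Big(\big(\textstyle\bigwedge_{y\in Y_i}\neg y\big)\wedge L_{i-1}\Big).$$
If $Q_i=\exists$, take fresh variables $p_i,q_i$, use the block $\mathcal Q_i=\forall q_i\,\exists u_i\,\forall Y_i\,\exists p_i$, and put
$$F_i[\theta]=p_i\vee(q_i\wedge F_{i-1}[\theta]),$$
$$L_i=\neg p_i\vee\Big(\neg u_i\wedge\Big(\big(\textstyle\bigvee_{y\in Y_i}\neg y\big)\vee(\neg q_i\wedge L_{i-1})\Big)\Big).$$

These are simple lists. Indeed, disjunction with a literal $\ell$ puts the entry $\ell\Rightarrow1$ in front, and conjunction with $\ell$ puts $\neg\ell\Rightarrow0$ in front. The output is $\mathcal Q_1\cdots\mathcal Q_m\,(F_m[\varphi]\wedge L_m)$. It has the required form and is computed in polynomial time.

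*(Correctness)* Let $\psi$ be monotone in $u$ and $Y$, and let $\lambda$ not depend on them. Write $\psi^+$ for $\psi$ with $u=0$ and $Y=\mathbf 1$, and $\psi^-$ for $\psi$ with $u=1$ and $Y=\mathbf 0$. Then
$$\forall u\,\exists Y\ \Big[\psi\wedge\Big(\neg u\vee\big((\textstyle\bigwedge_{y\in Y}\neg y)\wedge\lambda\big)\Big)\Big]\ \equiv\ \psi^+\wedge\psi^-\wedge\lambda,\tag{2}$$
$$\exists u\,\forall Y\ \Big[\psi\vee\Big(\neg u\wedge\big((\textstyle\bigvee_{y\in Y}\neg y)\vee\lambda\big)\Big)\Big]\ \equiv\ \psi^+\vee\psi^-\vee\lambda.\tag{3}$$

In (2), the case $u=0$ gives $\psi^+$ by monotonicity. The case $u=1$ forces $Y=\mathbf 0$ and gives $\psi^-\wedge\lambda$. In (3), the case $u=1$ gives $\psi^-$ by monotonicity. For $u=0$, only $Y=\mathbf 1$ can falsify the matrix, which gives $\psi^+\vee\lambda$.

For $\xi$ and $\lambda$ not depending on $p$ or $q$, we also have
$$\exists p\,[(p\vee\xi)\wedge(\neg p\vee\lambda)]\equiv\xi\vee\lambda,\qquad\forall q\,[(q\wedge\xi)\vee(\neg q\wedge\lambda)]\equiv\xi\wedge\lambda.\tag{4}$$

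Put $\theta_m=\varphi$. Substituting for $u_i$ and $Y_i$, let $\theta_{i-1}$ be $\theta_i^+\wedge\theta_i^-$ if $Q_i=\forall$, and $\theta_i^+\vee\theta_i^-$ if $Q_i=\exists$. Each $\theta_i$ is monotone, and $\theta_0$ is the truth value of $\Psi$. We claim that
$$\mathcal Q_i\,(F_i[\theta_i]\wedge L_i)\ \equiv\ F_{i-1}[\theta_{i-1}]\wedge L_{i-1}.\tag{5}$$

The list $F_{i-1}$ mentions only variables $p_j,q_j$ with $j<i$. Once they are fixed, the map $\theta\mapsto F_{i-1}[\theta]$ is a constant or the identity. Hence it preserves monotonicity and commutes with $\wedge$ and $\vee$.

For $Q_i=\forall$, (5) is now an instance of (2). For $Q_i=\exists$, eliminate $p_i$ by (4). Then apply (3) with $\psi=q_i\wedge F_{i-1}[\theta_i]$ and $\lambda=\neg q_i\wedge L_{i-1}$. This leaves
$$\forall q_i\,\big[(q_i\wedge F_{i-1}[\theta_{i-1}])\vee(\neg q_i\wedge L_{i-1})\big],$$
and (4) gives (5).

Applying (5) for $i=m,\dots,1$ shows that the output has truth value $\theta_0$. ∎

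The next two encodings append quantifiers to such a formula and replace its matrix by a single list.

### 4.2 QBF on Combs

Enumerate the variables from Lemma 4 as $v_1,\dots,v_t$, starting with those of $F$ and continuing with those of $D_1,\dots,D_s$ in order. Let $v_{e_j}$ be the last variable of $D_j$, so that $e_s=t$. Append the quantifiers $\forall z_1\cdots\forall z_t$. The list $\Lambda_B$ has four consecutive parts.

1. The entries $z_{h+1}\wedge\neg z_h\Rightarrow1$ for all $h<t$, and $z_h\wedge\neg z_{h+1}\Rightarrow1$ for all $h<t$ outside $\{e_1,\dots,e_s\}$.
2. For each entry $\ell\Rightarrow b$ of $F$ in order, the entry $z_h\wedge\ell\Rightarrow b$, where $v_h$ is the variable of $\ell$.
3. For $j=s,\dots,1$: the entries $z_h\wedge v_h\Rightarrow1$ for $v_h\in D_j$, followed by $z_{e_j}\Rightarrow0$.
4. The entries of $L$.

The edges are exactly $z_hz_{h+1}$ and $z_hv_h$, so the primal graph is $B_t$.

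Player $\forall$ avoids part 1 exactly when no $z_h$ is true, or the true ones are $z_1,\dots,z_{e_j}$ for some $j$. In the first case, the value of the list is $L$.

In the second case, part 2 behaves as $F$. In part 3, the entries for $D_s,\dots,D_{j+1}$ do not apply, and those for $D_j$ return the value of that clause. So the value of the list is $F[D_j]$. Therefore
$$\forall z_1\cdots\forall z_t\ \Lambda_B\ \equiv\ L\wedge\bigwedge_jF[D_j]\ \equiv\ F[\varphi]\wedge L.$$
Together with Lemma 4, this proves the following.

**Theorem 4.** *For programs with choice rules, COHERENCE is PSPACE-hard when the primal graph is a comb.*

### 4.3 QBF on Spiders

Take new variables $c_j$ for the clauses $D_j$, $a_v$ for the variables $v$ of $\varphi$, and $z$. Append the quantifiers $\forall\bar c\,\exists\bar a\,\forall z$. Informally, $c_j$ challenges a clause, $a_v$ offers a true variable in reply, and $z$ selects one of two checks. The list $\Lambda_W$ has six consecutive parts.

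1. The entries $a_v\wedge\neg v\Rightarrow0$ for all $v$ in $\varphi$.
2. For each entry $\ell\Rightarrow b$ of $F$ in order, the entry $z\wedge\ell\Rightarrow b$.
3. For $j=1,\dots,s$: the entries $z\wedge a_v\Rightarrow1$ for $v\in D_j$, followed by $z\wedge c_j\Rightarrow0$.
4. The entry $z\Rightarrow1$.
5. For $j=1,\dots,s$: the entry $c_j\Rightarrow1$, followed by $a_v\Rightarrow0$ for $v\in D_j$.
6. The entries of $L$.

The vertex $z$ is adjacent to the variables of $F$, the $c_j$ and the $a_v$. The only other edges join $a_v$ to $v$. To obtain exactly a spider, we take a fresh variable $w'$ for each leaf $w$ adjacent to $z$, and add $w\wedge w'\Rightarrow1$ at the end of the list. These entries do not change its value, so $w'$ may be quantified arbitrarily.

**Theorem 5.** *For programs with choice rules, COHERENCE is PSPACE-hard when the primal graph is a spider.*

*Proof.* We show that $\forall\bar c\,\exists\bar a\,\forall z\ \Lambda_W\equiv F[\varphi]\wedge L$. Fix the values of the original variables.

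Suppose that $F[\varphi]\wedge L$ is true. Player $\exists$ replies to $\bar c$ as follows.

- *Some entry of $F$ applies, or no $c_j$ is true.* She makes all $a_v$ false. For $z=1$, part 2 or part 4 returns 1. For $z=0$, either a true $c_j$ returns 1 or the value is $L=1$.
- *Otherwise*, $\varphi$ is true. She takes the least $j$ with $c_j$ true and a true variable $v\in D_j$, and makes only $a_v$ true. The first entry that applies is $z\wedge a_v\Rightarrow1$ if $z=1$, and $c_j\Rightarrow1$ if $z=0$.

Suppose that $F[\varphi]\wedge L$ is false. Then one of three cases holds.

- *$L$ is false.* Player $\forall$ makes all $c_j$ and $z$ false. The value comes from part 1, 5 or 6, and is 0.
- *The first entry of $F$ that applies returns 0.* He makes $z$ true. Part 1 or part 2 returns 0.
- *No entry of $F$ applies, and some $D_j$ is false.* He makes $c_j$ the only true variable in $\bar c$. We may assume that $\exists$ avoids part 1, so that $a_v$ is false for all $v\in D_j$. If some $a_v$ with $v\in D_h$ and $h<j$ is true, he chooses $z=0$, and part 5 returns 0. Otherwise he chooses $z=1$, and the first entry that applies is $z\wedge c_j\Rightarrow0$.

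The result follows from Lemma 4. ∎

Theorems 4 and 5 complete the proof of Theorem 1. They also strengthen the PSPACE-completeness theorem of Amendola et al. (2019) in its original syntax.

**Corollary 1.** *COHERENCE is PSPACE-complete for normal programs without choice rules in which $C=\emptyset$ and the primal graph is a tree. The tree can be required to have radius at most three, or alternatively maximum degree at most four.*

*Proof.* In the programs of Theorems 5 and 4, replace each choice rule $\{v\}$ by the rules $v\leftarrow\mathit{not}\ \hat v$ and $\hat v\leftarrow\mathit{not}\ v$, with $\hat v$ fresh. This preserves coherence and attaches one leaf to each vertex. ∎

### 4.4 Dominating Set with a Small Vertex Cover

DOMINATING SET asks whether a graph on $\{1,\dots,h\}$ has at most $d$ vertices that together dominate all vertices. Here $v$ dominates $w$ if they are equal or adjacent, and we may assume $1\le d\le h$. The problem is W[2]-hard with parameter $d$ (Downey and Fellows 1995). Under ETH, it has no $f(d)\,h^{o(d)}$ algorithm for computable $f$ (Chen et al. 2006).

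Let $U$ and $U'$ be disjoint sets of variables that carry integer keys. Write $[U\le U']$ for the condition that some true variable of $U$ has a key no greater than that of every true variable of $U'$. To test it, sort the variables by key, with $U$ first in case of ties. Use the entry $v\Rightarrow1$ for $v\in U$ and $v\Rightarrow0$ for $v\in U'$, and finish with $\mathit{true}\Rightarrow0$.

Let $k$ be least with $2^{k-2}>d$, so that $2^k\le8d$. We use the sets of variables
$$X_i=\{x_{i,v}:1\le v\le h\}\ \ (1\le i\le d),$$
$$Y=\{y_w:1\le w\le h\},\qquad Z=\{z_{v,w}:v\text{ dominates }w\}.$$
We also use $k$ *selector* variables. Of these, $k-2$ encode a number $i\in\{0,\dots,2^{k-2}-1\}$, and two encode $b\in\{1,2,3,4\}$. The prefix is
$$\exists X_1\cdots\exists X_d\ \forall Y\ \exists Z\ \exists i\ \forall b.$$

For $1\le i\le d$, the matrix performs the following test.

| $b$ | Test | Key |
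|---|---|---|
| 1 | $[X_i\le Z]$ | $v$ |
| 2 | $[Z\le X_i]$ | $v$ |
| 3 | $[Y\le Z]$ | $w$ |
| 4 | $[Y\le Z]$ | $-w$ |

For all other $i$, it tests that no variable of $Y$ is true, using the entries $y_w\Rightarrow0$ followed by $\mathit{true}\Rightarrow1$.

To form a single list, conjoin every entry of the test for $(i,b)$ with the $k$ literals encoding $(i,b)$, and concatenate the tests. Each entry has at most one variable that is not a selector. So the selectors form a vertex cover. The resulting program has size polynomial in $h$.

**Theorem 6.** *The program defined above is coherent if and only if the graph has a dominating set of size at most $d$.*

*Proof.* Let $v_1,\dots,v_d$ dominate the graph, with repetitions allowed. Player $\exists$ makes only $x_{i,v_i}$ true in each $X_i$. If $\forall$ makes no variable of $Y$ true, she selects $i=0$. Otherwise she takes a true $y_w$ and an index $i$ such that $v_i$ dominates $w$. She makes only $z_{v_i,w}$ true in $Z$ and selects $i$. All four tests succeed.

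Conversely, fix a winning choice for $X_1,\dots,X_d$. For each $X_i$ that has a true variable, let $v_i$ be the least $v$ with $x_{i,v}$ true. Given a vertex $w$, let $\forall$ make only $y_w$ true. The winning reply must select $i\in\{1,\dots,d\}$. By tests 1 and 2, $v_i$ is defined and some $z_{v_i,w'}$ is true. By tests 3 and 4, $w'=w$. Hence $v_i$ dominates $w$. ∎

This is a parameterized reduction, so COHERENCE is W[2]-hard. Since $2^k\le8d$, an algorithm running in time $f(k)\,\|\Pi\|^{o(2^k)}$ would solve DOMINATING SET in time $f'(d)\,h^{o(d)}$. This proves Theorem 2(ii).

## 5 Related Work and Discussion

**ASP(Q) vs QBF.** A QBF in prenex CNF becomes an ASP(Q) program with the same primal graph: use a choice rule for each variable, and place the clauses in $C$ as constraints. The closest earlier lower bounds come from this embedding. Atserias and Oliva (2014) prove PSPACE-hardness at constant pathwidth. Fichte et al. (2023) prove ETH lower bounds in terms of the treedepth or feedback vertex number of the primal graph after one clause is deleted. Neither result concerns programs whose primal graph is a tree.

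The two languages compare as follows, for inputs of size $m$ and programs with choice rules.

| Primal graph | QBF in CNF | ASP(Q) |
|---|---|---|
| Tree | linear time (Aspvall et al. 1979) | PSPACE-complete |
| Vertex cover $k$ | $2^{2^{O(k)}}m^{O(1)}$ (Lampis and Mitsou 2017) | $f(k)\,m^{O(2^k)}$, with no exponent $o(2^k)$ under ETH |

Translation to QBF was proposed by Amendola et al. (2019) and is used by the solver of Faber et al. (2023). Our results limit every polynomial-time translation into prenex CNF that preserves coherence. It cannot map all trees to forests unless P = PSPACE. It cannot keep the vertex cover number within a computable function of the original unless FPT = W[2].

Eriksson et al. (2026) show that QBF is PSPACE-hard with a backdoor of constant size to 2-CNF, without restricting the graph of the 2-CNF part. Using a few innermost variables to select among several matrices, as we do in Sections 4.3 and 4.4, is also central to their work.

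**ASP(Q) vs ASP.** Ordinary disjunctive programs are tractable at bounded treewidth. Item (b) of our records is the minimality test of Jakl et al. (2009). For a fixed number of quantifiers, coherence is definable in monadic second-order logic, so it too is tractable at bounded treewidth (Courcelle 1990). The unbounded prefix in Theorems 4 and 5 is thus necessary unless P = PSPACE.

**Further related work.** Later complexity results for ASP(Q) treat weak constraints and the number of quantifiers (Mazzotta et al. 2024; Cuteri et al. 2026). We know of no earlier classification by primal graphs.

In constraint satisfaction, Benedetti et al. (2007) introduced quantifiers with constrained ranges. Gottlob et al. (2005) proved hardness for tree-shaped quantified constraint problems over unbounded domains, whereas our atoms are Boolean.

Three further ideas in Section 3 have earlier sources. Lemma 1 adapts the classical remoteness rule for games played in all components at once (Smith 1966). The matching argument in Lemma 2 is a finite variant of the star–comb lemma (see Diestel 2017). Caching residual problems is also how Fichte et al. (2023) handle QBFs with a small vertex cover. Our table $T$ additionally records the round of the first violation. This is the source of the exponent $2^k$, which Theorem 2(ii) shows to be unavoidable under ETH.

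## 6 Conclusions

We have classified the coherence problem of propositional ASP(Q) with choice rules on all classes of primal graphs closed under topological minors. Paths and stars are tractable. Attaching a leaf to each vertex of a path, or to each leaf of a star, already gives PSPACE-completeness, and these are the only two obstructions. For bounded vertex cover, we have determined the exponent of the running time up to a constant factor, assuming ETH.

Without choice rules, our algorithm still applies and trees remain hard. However, the guesses in Corollary 1 use an extra atom each, so the minimal obstructions may differ. We leave their identification open, along with the corresponding classification for incidence graphs.
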